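# Representing Directed Graphs via Binary Code Box Embeddings: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary code box embeddings represent a directed graph by assigning a box to each vertex and using codes to select the dimensions in which two boxes are compared. Zhang, Boratko, Musco and McCallum proved that both the global and the per-vertex model can represent every directed graph at every temperature. Their argument for global codes relies on an embedding theorem for acyclic graphs and on a theorem transferring hard boxes to Gumbel boxes. We give a direct proof, consisting of one explicit formula for each model and one elementary limit. All codes are 0 or 1. For a graph with $n$ vertices and maximum in-degree $\Delta_{\mathrm{in}}$, the same formulas give dimension $O(\min\{n,(\Delta_{\mathrm{in}}+2)\log n\})$ in both models.

## 1 Introduction

Directed graphs arising from citations, hyperlinks or ontologies often combine hierarchy with cycles. Box embeddings [9] express hierarchy through containment, and Gumbel boxes [5] smooth the model so that it can be trained. Boratko et al. [3] showed that boxes represent every directed acyclic graph (DAG). Zhang et al. [10] showed that they cannot represent a chordless directed cycle of length at least three. They therefore introduced two extensions, with global (GBC-Box) and per-vertex (VBC-Box) binary codes. Their main result is that each extension represents every directed graph [10, Theorems 5 and 6].

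In this work, we prove that result from the definitions. Our contributions are as follows:

- We write down GBC-Box and VBC-Box embeddings of an arbitrary directed graph and verify each in a few lines. No earlier embedding theorem is used.
- We recover the dimension bound in the original proof for GBC-Box, with in-degree in place of degree. The bound also holds for VBC-Box, where the original proof uses $\binom n2$ dimensions.
- For completeness, Appendix A derives the temperature transfer theorem [10, Theorem 1] from the same limit. The main argument does not need it.

## 2 Background

Let $G=(\mathcal V,\mathcal E)$ be a simple directed graph on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Edges in both directions between two vertices are allowed. A *non-edge* is an ordered pair of distinct vertices that is not in $\mathcal E$. An energy $\mathrm E$ *represents $G$ at threshold $T$* if, for all $u\ne v$,

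$$\mathrm E(u,v)<T\iff (u,v)\in\mathcal E .$$

Self-loops are disregarded, as in [10, footnote 2]. Logarithms are natural, and $-\log0=\infty$.

### 2.1 Box Embeddings

A parameterization $\phi$ gives each vertex $u$ an interval $I_i(u)$ in each of $d$ dimensions. We call it *proper* if every interval has positive length. Put $\mathrm{LSE}_t(a,b)=t\log(e^{a/t}+e^{b/t})$ for $t>0$, and $\mathrm{LSE}_0=\max$. At temperatures $\tau,\nu\ge0$, the *score* of $I=[x^-,x^+]$ and $J=[y^-,y^+]$ is

$$F_{\tau,\nu}(I,J)=\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-x^+,-y^+)-\mathrm{LSE}_\tau(x^-,y^-),\,0\big)}{\mathrm{LSE}_\nu(y^+-y^-,\,0)}\in[0,1].\tag{1}$$

We call the case $\tau=\nu=0$ *hard*. The hard score is $|I\cap J|/|J|$.

Write $F_i(u,v)=F_{\tau,\nu}(I_i(u),I_i(v))$. The Gumbel box energy is $\mathrm E_{\text{G-Box}}=-\log\prod_iF_i$, and $\mathrm E_{\text{Box}}$ is its hard case.

### 2.2 Binary Code Box Embeddings

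GBC-Box has a matrix $B\in[0,1]^{d\times k}$ whose columns are the $k$ codes. VBC-Box has a code entry $b_i(u)\in[0,1]$ for each vertex and dimension. The energies are

$$\mathrm E_{\text{GBC-Box}}(u,v)=-\log\max_{1\le j\le k}\prod_iF_i(u,v)^{B_{ij}},\qquad 
\mathrm E_{\text{VBC-Box}}(u,v)=-\log\prod_iF_i(u,v)^{b_i(u)b_i(v)}.$$

A factor with exponent $0$ is omitted.

## 3 Existing Proofs of Representational Capacity

The only earlier proof we know for GBC-Box is that of [10]. It has three stages.

1. Hard boxes represent every DAG of maximum degree $\Delta$ in $O((\Delta+2)\log n)$ dimensions. This is quoted from [3].
2. Hard representations transfer to arbitrary temperatures. This is proved through a rescaling identity, a uniform convergence lemma, a two-variable limit and a threshold argument [10, Appendix B].
3. A vertex order splits $G$ into two DAGs. These are embedded separately, and fractional codes reconcile their thresholds.

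For VBC-Box, [10] uses one dimension for each pair of vertices and relies on the second stage for positive temperatures.

We keep several earlier ideas. Using one code for increasing pairs and another for decreasing pairs is due to [10], as is trading temperature against scale. Enforcing a vertex order with one extra coordinate appears in Bhattacharjee and Dasgupta [2] for translational embeddings. As we recall it, [3] does the same for boxes, starting from a representation of the underlying undirected graph of the kind given by Chandran, Francis and Sivadasan [4]. The random covering argument in Section 4.4 is standard. It goes back to Alon [1]; see Jukna [7] for the bipartite form.

Our addition is the pair of constructions (2) and (3), which turn directed non-edges into intervals without passing through an undirected representation or a DAG theorem.

## 4 Method

### 4.1 Motivation

The intervals $[0,u]$ and $[v,n+1]$ are disjoint when $u<v$ and overlap when $u>v$. Among increasing pairs, one dimension can therefore give score zero to exactly those that go from a set $X$ to a disjoint set $Y$. One further dimension penalizes all decreasing pairs. A second copy with the order reversed then handles the decreasing edges, at the same threshold.

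### 4.2 Definition

A *cover of size $m$* is a list of pairs $(X_1,Y_1),\dots,(X_m,Y_m)$ of vertex sets such that $\bigcup_iX_i\times Y_i$ is exactly the set of non-edges. Since $(u,u)$ is never a non-edge, $X_i$ and $Y_i$ are disjoint.

Every graph has a cover of size $n$, namely

$$X_i=\{i\},\qquad Y_i=\{v:(i,v)\text{ is a non-edge}\}.$$

This cover already suffices for Theorems 5 and 6 of [10] as stated.

### 4.3 Representational Capacity

We first reduce to hard scores. Let $c\phi$ denote $\phi$ with every endpoint multiplied by $c>0$, leaving the codes unchanged.

**Lemma 1.** *Fix $\tau,\nu\ge0$, a threshold $T$, and a proper parameterization $\phi$ of any of the models above, with all codes in $\{0,1\}$. For sufficiently large $c$, every strict inequality between $T$ and a hard energy of $\phi$ also holds for the corresponding energy of $c\phi$ at temperatures $\tau,\nu$.*

*Proof.* Since $|\mathrm{LSE}_t(a,b)-\max(a,b)|\le t\log2$, formula (1) gives

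$$F_{\tau,\nu}(cI,cJ)=\frac{c\,|I\cap J|+O(1)}{c\,|J|+O(1)}\longrightarrow\frac{|I\cap J|}{|J|}\qquad(c\to\infty).$$

Each of the finitely many values $e^{-\mathrm E(u,v)}$ is a product of scores or a maximum of such products, so it converges to its hard value. □

**Theorem 1.** *Let $G$ be any directed graph, with a cover of size $m$ (for example, $m=n$). For all $\tau,\nu\ge0$ and $k\ge2$, GBC-Box represents $G$ at some threshold $T>0$, in $2m+2$ dimensions and with codes in $\{0,1\}$.*

*Proof.* Put $N=n+1$ and $\theta=N^{-(m+2)}$. Define a block of $m+1$ dimensions by

$$I_0(u)=[0,\theta^u],\qquad 
I_i(u)=\begin{cases}[0,u]&u\in X_i,\\ [u,N]&u\in Y_i,\\ [0,N]&\text{otherwise,}\end{cases}\qquad 1\le i\le m.\tag{2}$$

Let $P(u,v)$ be the product of the hard scores in this block. There are three cases.

- If $u>v$, dimension $0$ has score $\theta^{u-v}$, so $P(u,v)\le\theta$.
- If $u<v$ and $(u,v)$ is a non-edge, it lies in some $X_i\times Y_i$. The intervals $[0,u]$ and $[v,N]$ are disjoint, so $P(u,v)=0$.
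- If $u<v$ and $(u,v)$ is an edge, dimension $0$ has score $1$. For each $i\ge1$, either $u\notin X_i$ or $v\notin Y_i$. In the first case $I_i(u)$ contains $[v-1,v+1]$, at least half of which lies in $I_i(v)$. In the second case $I_i(v)$ contains $[u-1,u+1]$, at least half of which lies in $I_i(u)$. Each of these $m$ scores is thus at least $1/N$, so $P(u,v)\ge N^{-m}$.

Build a second block from the same cover, with the vertices numbered in reverse. Let the first code select the first block, and let every other code select the second. Each edge is increasing in one of the two numberings, so its hard energy is at most $m\log N$. Each non-edge has product at most $\theta$ in both blocks, so its hard energy is at least $(m+2)\log N$. Apply Lemma 1 with $T=(m+1)\log N$. □

**Theorem 2.** *Let $G$ be any directed graph, with a cover of size $m$ (for example, $m=n$). For all $\tau,\nu\ge0$ and every $T>0$, VBC-Box represents $G$ at threshold $T$, in $m$ dimensions and with codes in $\{0,1\}$.*

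*Proof.* Set

$$I_i(u)=\begin{cases}[0,1]&u\in X_i,\\ [0,e^{2T}]&\text{otherwise,}\end{cases}\qquad 
b_i(u)=\begin{cases}1&u\in X_i\cup Y_i,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Dimension $i$ contributes $2T$ to the hard energy of $(u,v)$ if $(u,v)\in X_i\times Y_i$, and $0$ otherwise. Hence edges have hard energy $0$ and non-edges have hard energy at least $2T$. Apply Lemma 1. □

This completes the proof of Theorems 5 and 6 of [10]. Theorem 2 also contains their Theorem 7, in which the threshold is prescribed.

### 4.4 Dimensionality Bounds

Theorem 5 of [10] states no dimension, but its proof gives $O((\Delta+2)\log n)$. To recover this bound, we only need a smaller cover.

**Lemma 2.** *A directed graph of maximum in-degree $\Delta_{\mathrm{in}}$ has a cover of size $m=\lceil2e(\Delta_{\mathrm{in}}+2)\log n\rceil$.*

*Proof.* Put each vertex in each $X_i$ independently with probability $p=1/(\Delta_{\mathrm{in}}+2)$. Let $Y_i$ consist of the vertices outside $X_i$ that have no in-neighbor in $X_i$. Then $X_i\times Y_i$ contains only non-edges.

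A given non-edge $(u,v)$ lies in $X_i\times Y_i$ when $X_i$ contains $u$ and avoids $v$ and its in-neighbors. As $u$ is none of these vertices, this has probability at least $p(1-p)^{\Delta_{\mathrm{in}}+1}\ge p/e$. The expected number of uncovered non-edges is therefore at most $n(n-1)e^{-mp/e}<1$, so some outcome is a cover. □

**Corollary 3.** *Let $m=\min\{n,\lceil2e(\Delta_{\mathrm{in}}+2)\log n\rceil\}$. At any temperatures, $G$ is represented by GBC-Box in $2m+2$ dimensions and by VBC-Box in $m$ dimensions. If $G$ is a DAG, it is represented by G-Box in $m+1$ dimensions.*

*Proof.* Use the smaller of our two covers in Theorems 1 and 2. For a DAG, number the vertices so that all edges are increasing, and keep only the first block in the proof of Theorem 1. □

Thus the DAG result on which the original proof rests [10, Corollary 2] follows from formula (2) as well.

### 4.5 Limitations

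The constructions concern capacity only. The interval lengths in dimension $0$ vary exponentially, and we make no claim about numerical precision or about what training will find. Nor do we claim that the dimension is optimal. For the related notion of boxicity, more involved arguments give bounds independent of $n$ [6, 8].

## 5 Conclusion

A cover of the non-edges of a directed graph translates directly into a binary code box embedding, and enlarging the boxes makes the embedding valid at any prescribed temperatures. The cover by rows of the adjacency matrix proves that both models represent all directed graphs. A random cover gives the degree bound for both.

## A Representational Capacity of G-Box

Theorem 1 of [10] asks for two things beyond Lemma 1. It allows a hard energy to equal the threshold, and it asserts a bijection of the parameter space. Its conclusion concerns proper parameterizations, since otherwise some hard score has denominator zero.

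**Theorem 4.** *Fix $d\ge1$, a threshold $T$, and $\tau,\nu\ge0$. There is a bijection $\psi$ of the set of maps $\mathcal V\to\mathbb R^{2d}$ such that, for every proper $\phi$ and all $u,v\in\mathcal V$,*

$$\mathrm E_{\text{G-Box}}(u,v;\psi(\phi))<T\iff \mathrm E_{\text{Box}}(u,v;\phi)<T.$$

*Proof.* Energies are nonnegative, so the identity works if $T\le0$. Suppose $T>0$. Fix a proper $\phi$, and let $R$ be the set of pairs with hard energy below $T$.

Decrease every right endpoint by a small $\varepsilon>0$. Zero scores stay zero, and a positive hard score $a/b$, with overlap $a$ and length $b$, becomes $(a-\varepsilon)/(b-\varepsilon)$. So no score increases, and every score in $(0,1)$ strictly decreases. A pair with energy exactly $T$ has such a score. For small $\varepsilon$, the hard energies are therefore strictly below $T$ on $R$ and strictly above $T$ elsewhere. By Lemma 1 and continuity of (1), the G-Box energies satisfy these inequalities throughout some open ball $U_R$ of parameterizations.

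Only finitely many sets $R$ occur. Choose one ball $U_R$ for each; these balls are disjoint. Let $\psi$ map the proper parameterizations giving $R$ injectively into one half of $U_R$, which is possible because a half-ball has the cardinality of the continuum. The unused part of the parameter space and the set of improper parameterizations both have that cardinality too. Any bijection between them completes $\psi$. □
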